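# Tapered Incremental Quasi-Newton Method: The Exact Memory Cost of Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Quasi-Newton (QN) methods minimize an average of $n$ functions in $d$ dimensions while reading one function per iteration. On strongly convex problems, the SLIQN method of Lahoti et al. has error $\exp(-\Omega(k^2/(d\kappa)))$ after $k$ epochs at a cost of $\mathcal O(d^2)$ per iteration, and later work removed the condition number $\kappa$ from this rate. These guarantees are local, and the methods store $\mathcal O(nd^2)$ numbers. We determine how much memory a superlinear rate requires.

For any positive, nondecreasing, convex sequence with $b_{k+1}\le b_k+b_{k-d}$, our Tapered Incremental Quasi-Newton method (TIQN) has error $\mathcal O(2^{-b_k})$ in the $k$-th epoch after an explicit start-up phase, from any starting point. It uses only gradients, keeps the $\mathcal O(d^2)$ cost, and enters epoch $k$ with $b_{k+1}+\dots+b_{k+d}$ bits of memory, plus an amount independent of $k$. We prove that every gradient-based method that visits each function once per epoch, deterministic or randomized, needs this many bits up to lower-order terms.

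Measured in words of the current precision, the rate of SLIQN therefore costs only $(1+o(1))d$ words. The doubly exponential rate $2^{-\tau^k}$ costs asymptotically exactly $\tau+\tau^2+\dots+\tau^d$ words, for every $\tau>1$ up to the order of the secant method.

## 1 INTRODUCTION

The subject of this paper is the finite-sum problem
$$
x^\star=\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{$\mathcal P$}
$$
where $f$ is $\mu$-strongly convex and $L$-smooth, with a Lipschitz continuous Hessian. We write $\kappa=L/\mu$. In empirical risk minimization, $n$ counts the samples and $d$ counts the parameters, and both can be large. Incremental methods handle a large $n$ by reading one component in each iteration. A block of $n$ iterations is an *epoch*.

The Incremental Quasi-Newton method (IQN) of Mokhtari et al. (2018) showed that superlinear convergence is compatible with a cost of $\mathcal O(d^2)$ per iteration. Lahoti et al. (2024) obtained an explicit rate at this cost. Their main theorem states that, if the starting point is within a small distance $\epsilon$ of $x^\star$ and the $n$ initial Hessian approximations are accurate enough, then the Sharpened Lazy IQN method (SLIQN) satisfies
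$$
\|x^t-x^\star\|\le \epsilon\Big(1-\frac1{d\kappa}\Big)^{(k+1)(k+2)/2},\qquad k=\Big\lfloor\frac{t-1}{n}\Big\rfloor . \tag{1}
$$
The LISR-1 method of Liu et al. (2024) improves the base to $1-1/d$.

Both theorems are local, and in both the number of correct digits grows only quadratically in $k$. Both methods also keep a $d\times d$ matrix for every component. This memory is large enough that Lahoti et al. propose streaming it from disk. Gradient descent stores $\mathcal O(d)$ numbers but converges only linearly. This raises the following question:

*How much memory does an incremental method need to converge at a prescribed superlinear rate, and can the minimum be attained globally at a cost of $\mathcal O(d^2)$ per iteration?*

We answer it with memory measured in bits. Suppose that the iterate must have $b_k$ correct bits at the start of epoch $k$, for every $k$. For a class of rates that includes (1) and extends to doubly exponential ones, the necessary and sufficient memory at that moment is
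$$
\mathcal M_k=b_{k+1}+b_{k+2}+\dots+b_{k+d} \tag{2}
$$
bits, up to lower-order terms. Theorem 1 proves sufficiency for a new method, TIQN, which needs no good starting point, no initial Hessian approximations and no second derivatives. Theorem 2 proves necessity for all gradient-based methods that read each component once per epoch. The leading terms agree for every $n$ and $d$.

A *word* will mean $b_k$ bits, the length of one coordinate of the current iterate. Let $\tau_d=1+(1+o(1))\ln d/d$ be the positive root of $\tau^{d+1}=\tau^d+1$. The two theorems have the following consequences.

- The rate (1), with its base replaced by any number in $(0,1)$, is attained with $(1+o(1))d$ words as $k\to\infty$.
- For $1<\tau\le\tau_d$, the rate $2^{-\tau^k}$ costs $\tau+\dots+\tau^d+o(1)$ words. For large $d$, doubling the number of correct digits every $d$ epochs takes about $1.44\,d$ words, and the order $\tau_d$ takes about $(d/\ln d)^2$ words.
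- If the target accuracy $\varepsilon$ is fixed in advance, it is reached in $\log_{\tau_d}\log(1/\varepsilon)$ epochs with $(1+\theta)d\log_2(1/\varepsilon)$ bits, for any $\theta>0$ and up to additive terms independent of $\varepsilon$. Writing down the answer already takes about $d\log_2(1/\varepsilon)$ bits.

The algorithmic idea is to store each piece of curvature information only to the precision required at its last use. The lower bound rests on an estimate of the volume of quadratics on which $d$ consecutive guesses can all be accurate.

## 2 RELATED WORK

The Newton-type incremental method NIM (Rodomanov and Kropotov, 2016) is superlinear but uses full component Hessians. Among incremental QN methods, IQN was analyzed asymptotically, and Gao et al. (2020) gave an explicit rate for the greedy variant IGS at a cost of $\mathcal O(d^3)$. To our knowledge, LISR-1 has the best published explicit rate in this family at a cost of $\mathcal O(d^2)$. Table 1 collects these results.

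| Algorithm | Memory | Cost per iteration | Oracle | Rate in epochs | Start |
|---|---|---|---|---|---|
| IQN | $\mathcal O(nd^2)$ numbers | $\mathcal O(d^2)$ | gradient | superlinear, not explicit | local |
| IGS | $\mathcal O(nd^2)$ numbers | $\mathcal O(d^3)$ | gradient, Hessian entries | $(1-\frac1{d\kappa})^{\Theta(k^2)}$ | local |
| SLIQN | $\mathcal O(nd^2)$ numbers | $\mathcal O(d^2)$ | gradient, Hessian entries | $(1-\frac1{d\kappa})^{\Theta(k^2)}$ | local |
| LISR-1 | $\mathcal O(nd^2)$ numbers | $\mathcal O(d^2)$ | gradient, Hessian entries | $(1-\frac1{d})^{\Theta(k^2)}$ | local |
| TIQN | $(1+o(1))d$ words | $\mathcal O(d^2)$ | gradient | $2^{-ak^2}$, any $a>0$ | global |
| TIQN | $\tau+\dots+\tau^d+o(1)$ words | $\mathcal O(d^2)$ | gradient | $2^{-\tau^k}$, $1<\tau\le\tau_d$ | global |

*Table 1: Incremental QN methods. Earlier papers count real numbers. For TIQN, $k$ counts epochs after the start-up phase, memory is measured between epochs, and both memory entries are optimal.*

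The order $\tau_d$ is classical. It is the local order of the sequential secant method when its steps stay uniformly independent (Wolfe, 1959; Ortega and Rheinboldt, 1970). Polak (1974) developed a safeguarded secant method for minimization, and Griewank et al. (2006) obtained the order $\tau_d$ without an independence assumption by using adjoint information. Kumada et al. (2026) prove a global doubly exponential rate, of order $\tau_{d-1}$, for a batch BFGS method that computes exact generalized eigenpairs of the Hessian. All of these methods store a dense matrix. Restarted conjugate gradients with exact line searches converge $d$-step quadratically with $\mathcal O(d)$ real numbers (Cohen, 1972), but that analysis does not count bits.

The symmetric secant model in Section 4.1 is due to Burdakov (1983) and Schnabel (1983). Raising the working precision as an iteration converges is also an old idea (Brent, 1976). Recent papers study how inaccurate the Newton matrix or step may be (Kelley, 2023; Kjelgaard Mikkelsen et al., 2023; Brisebarre et al., 2026). Our contribution is a row-by-row allocation of precision, together with a proof that no other use of memory is better.

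We use the memory model of Woodworth and Srebro (2019). Lower bounds in this model are known for nonsmooth convex functions (Marsden et al., 2022; Blanchard et al., 2023; Menart et al., 2026), and they do not address superlinear rates. Our lower bound borrows from Braverman et al. (2020) the device of rotating a query to a coordinate vector and passing to a Schur complement.

## 3 NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_1,\dots,e_d$ for the standard basis, and $\log$ for the logarithm to base two. For $a>0$, the symbol $[z]_a$ denotes $z$ with every entry rounded to a nearest multiple of $a$, with a fixed rule for ties. Thus $\|[z]_a-z\|\le a\sqrt d/2$ in $\mathbb R^d$. We translate the starting point to $x^0=0$ and let $R$ be a known bound on $\|x^\star\|$, for instance $\|\nabla f(0)\|/\mu$. From here on, $\mathcal O(\cdot)$ hides only absolute constants.

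### 3.1 Incremental Methods with Bounded Memory

In iteration $t$, an *incremental gradient method* chooses an index $i_t$ and a point $x^t$, receives $\nabla f_{i_t}(x^t)$, and updates its state. At the end of epoch $k-1$ it reports an estimate $y_k$ of $x^\star$. We call the method *sweeping* if it queries each component exactly once per epoch. The order may be cyclic, reshuffled or adaptive.

The method holds $m$ bits at a given moment between iterations if its state then takes one of at most $2^m$ values. The iteration counter, the input parameters and the random seed, if there is one, are not charged. All maps are Borel measurable.

The model places no limit on computation within an iteration, and neither does our lower bound. TIQN will use only $\mathcal O(d)$ temporary real scalars within an iteration. As in the analyses of IQN and SLIQN, cost is the number of exact operations on scalars, among which we include square roots and rounding.

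### 3.2 Accuracy Schedules

**Definition 1.** A real sequence $(b_k)_{k\ge-d}$ with increments $\Delta_k=b_{k+1}-b_k$ is an *admissible schedule* if $b_{-d}=\dots=b_0>0$, the increments are nondecreasing, and
$$
\Delta_{k+d}\le b_k\qquad\text{for all }k\ge-d. \tag{3}
$$

Condition (3) reflects the Lipschitz continuity of the Hessian. Curvature measured at distance $2^{-b_k}$ from $x^\star$ has about $b_k$ correct bits, and it stays in use for $d$ epochs. Our two main examples are given, for $k\ge0$, by
$$
b_k=a\Big(2d+\frac{(k+1)(k+2)}2\Big)\quad(a>0),\qquad\qquad b_k=\tau^k\quad(1<\tau\le\tau_d). \tag{4}
$$
For the first, $\Delta_{k+d}=a(k+d+2)\le b_k$. For the second, $\Delta_{k+d}=\tau^{k}\tau^d(\tau-1)\le\tau^k\le b_k$. Both are therefore admissible.

## 4 PROPOSED ALGORITHM

We begin with a secant scheme that has the right structure but no convergence guarantee and too much memory. We then repair both defects.

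### 4.1 A Symmetric Secant Scheme

Hold the point $y_k$ fixed during epoch $k$ and add up the component gradients to obtain $g_k\approx\nabla f(y_k)$. Given scales $h_l>0$, define
$$
s_l=\frac{y_l-y_{l+1}}{h_l},\qquad \mathcal I_k=\{l:\max(k-d,-d)\le l\le k-1\},\qquad S_k=[s_l]_{l\in\mathcal I_k}.
$$
Everything indexed by $\mathcal I_k$ is listed with the newest index first.

Let $H=\nabla^2f(x^\star)$. For $l\le i$, the number $\langle s_l,g_i-g_{i+1}\rangle/h_i$ estimates $\langle s_l,Hs_i\rangle$. These numbers form a symmetric matrix $G_k\approx S_k^{\mathsf T}HS_k$. The associated Hessian approximation is $S_k^{-\mathsf T}G_kS_k^{-1}$, and the QN step leads to
$$
z_{k+1}=y_k-S_kG_k^{-1}S_k^{\mathsf T}g_k. \tag{5}
$$
If we simply set $y_{k+1}=z_{k+1}$, then $S_k$ may become singular. Moreover, storing $S_k$ and $G_k$ in working precision takes $\Theta(d^2)$ words.

### 4.2 Tapered Incremental Quasi-Newton (TIQN)

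TIQN makes two changes. First, it places $y_k$ near $x^\star+h_ku_k$, where
$$
u_k=(-1)^{\lfloor k/d\rfloor}e_{1+(k\bmod d)} .
$$
This keeps $S_k$ well conditioned without extra gradients. Each earlier point $y_l$ agrees with $y_k$ in all but its last few digits, so $S_k$ can be recovered from $y_k$ and a short table of corrections.

Second, the precision of $G_k$ tapers with age. An entry whose older index is $l$ is last used in epoch $l+d$, when the method must gain $\Delta_{l+d}$ bits. We store it to about that many bits. To keep the cost at $\mathcal O(d^2)$, we taper the rows of a triangular factor of $G_k$. Listing the newest index first makes the two kinds of tapering compatible.

**Parameters.** Fix an admissible schedule and set
$$
\delta=\frac1{4d^{3/2}},\qquad \eta=\frac1{2^{13}d^{7}},\qquad 0<\epsilon\le\min\Big\{R,\frac{\mu\eta}{2\tilde L}\Big\},
$$
$$
h_k=\frac\epsilon2\,2^{-b_k},\qquad \eta_k=\eta\,2^{-\Delta_{k+d}},\qquad \gamma_k=\frac{\mu\eta_kh_k}{n\sqrt d},
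$$
where $\tilde L$ is the Lipschitz constant of $\nabla^2f$. Both $h_k$ and $\eta_k$ are nonincreasing.

**Initialization.** We run the rounded accelerated gradient method of Lemma B.1 for
$$
K=\Big\lceil2\sqrt\kappa\,\ln\frac{6\sqrt\kappa R}{\delta h_0}\Big\rceil
$$
epochs. It returns $\bar x$ with $\|\bar x-x^\star\|\le\delta h_0/2$. The epochs that follow are numbered $-d,-d+1,\dots$, so that $k_0=K+d$ epochs precede epoch $0$.

**Algorithm 1: TIQN**

1. Set $y_{-d}=[\bar x+h_0u_{-d}]_{h_0/(4d^2)}$. Let the vector $p$ and the matrix $C$ be empty.
2. For $k=-d,-d+1,\dots$, perform steps 3–8.
3. Over $n$ iterations, accumulate $g_k=\sum_{i=1}^n[\nabla f_i(y_k)/n]_{\gamma_k}$.
4. Let $G_k$ be the symmetric matrix indexed by $\mathcal I_k$ whose first row is $(G_k)_{k-1,l}=p_l-\langle s_l,g_k\rangle/h_{k-1}$ and whose block on $\mathcal I_k\setminus\{k-1\}$ is $CC^{\mathsf T}$.
5. If $k\ge0$, compute $z_{k+1}$ by (5). Otherwise set $z_{k+1}=y_k-h_ku_k$.
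6. Set $y_{k+1}=[z_{k+1}+h_{k+1}u_{k+1}]_{h_{k+1}/(4d^2)}$.
7. For $l\in\mathcal I_{k+1}$, set $p_l=[\langle s_l,g_k\rangle/h_k]_{\mu\eta_l}$.
8. Take a lower triangular $\hat C$ with $\hat C\hat C^{\mathsf T}=G_k$. Let $C$ be its leading block, indexed by $\mathcal I_{k+1}\setminus\{k\}$, with row $l$ rounded to multiples of $\mu\eta_l/\sqrt{dL}$.

Appendix C shows how to carry out these steps without storing $S_k$, $G_k$ or $\hat C$.

**Remark 1.** TIQN reads one component per iteration, but it moves its iterate only once per epoch. The bound (1) also changes only once per epoch. Theorem 2 covers methods that move in every iteration, so doing so would not reduce the memory needed for a given rate.

## 5 THEORETICAL ANALYSIS OF ALGORITHM 1

### 5.1 Assumptions

**A1 (Strong convexity and smoothness).** Each $f_i$ is differentiable, and $f$ is twice differentiable with $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.

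**A2 (Lipschitz continuous Hessian).** $\|\nabla^2f(x)-\nabla^2f(y)\|\le\tilde L\|x-y\|$ for all $x,y$.

Lahoti et al. (2024) and Liu et al. (2024) impose these bounds on every component. We need them only for the average.

### 5.2 Convergence Lemmas

The analysis maintains two inequalities:
$$
\|y_l-x^\star-h_lu_l\|\le\delta h_l, \tag{6}
$$
$$
\|g_l-H(y_l-x^\star)\|\le\mu\eta_lh_l . \tag{7}
$$
Lemma 1 shows that (6) makes the steps well conditioned. Lemma 2 controls the tapered matrix entry by entry. Lemma 3 combines them to close the induction. The proofs are in Appendix D.

**Lemma 1.** *Let $k>-d$. If (6) holds for $-d\le l\le k$, then every singular value of $S_k$ lies in $[\frac1{2d},3]$.*

The change of sign $u_{k+d}=-u_k$ matters here. It makes the bound hold even during the first $d$ epochs, when $h_k$ does not decrease.

**Lemma 2.** *Let A1 hold and let $k>-d$. If (6) and (7) hold for $-d\le l\le k$, then*
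$$
|(G_k)_{il}-\langle s_i,Hs_l\rangle|\le7(k-i)\mu\eta_l\qquad\text{for all } l\le i\text{ in }\mathcal I_k, \tag{8}
$$
*and $G_k\succeq\frac{\mu}{8d^2}I$.*

The coarse rounding of old rows thus never contaminates the entries between newer indices, although the factor is recomputed in every epoch.

**Lemma 3.** *Under A1 and A2, Algorithm 1 is well defined, and (6) and (7) hold for every $l\ge-d$.*

For the main theorem, recall $\mathcal M_k$ from (2) and put
$$
\Xi=d^2\log(2d\kappa)+d\log(2nR/\epsilon).
$$
This quantity does not depend on $k$ or on the schedule.

**Theorem 1.** *Let A1 and A2 hold, and let $(b_k)$ be admissible. From any starting point, Algorithm 1 has the following properties.*

1. *(Rate.) Whenever $k=\lfloor(t-1)/n\rfloor-k_0\ge0$, the point $x^t=y_k$ satisfies*
$$
\|x^t-x^\star\|\le\epsilon\,2^{-b_k}.
$$
2. *(Cost.) Each iteration uses one component gradient and $\mathcal O(d)$ operations, except that the last iteration of an epoch uses $\mathcal O(d^2)$ operations.*
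3. *(Memory.) The method enters epoch $k\ge-d$ with at most $\mathcal M_k+\mathcal O(\Xi)$ bits. Within that epoch it holds at most $\mathcal M_k+d\Delta_{k+d}+\mathcal O(\Xi)$ bits. The initialization uses at most $3db_0+\mathcal O(\Xi)$ bits.*

*With the largest permitted $\epsilon$, the length of the start-up phase is*
$$
k_0=d+\mathcal O\Big(\sqrt\kappa\,\big(b_0+\log\big(2d\kappa(1+\tilde LR/\mu)\big)\big)\Big).
$$

The rate follows from (6), and the formula for $k_0$ follows from the definition of $K$. Parts 2 and 3 are proved in Appendix C.

### 5.3 A Matching Lower Bound

The lower bound first treats a procedure that starts with no information about the problem. Volume means Lebesgue measure on the entries of $c$ and the upper triangular entries of the symmetric matrix $A$.

**Lemma 4.** *Let $r_1,\dots,r_d\in[\underline r,R]$ with $\underline r>0$, and put $\Lambda=1+\ln(3R/\underline r)$. Suppose a deterministic procedure makes $d$ adaptive queries to the map $y\mapsto Ay-c$ and reports $\hat x_j$ after the $j$-th. Then the set of pairs $(A,c)$ with*
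$$
\tfrac12I\preceq A\preceq I,\qquad\|A^{-1}c\|\le R,\qquad\|\hat x_j-A^{-1}c\|\le r_j\quad(1\le j\le d)
$$
*has volume at most $(24\Lambda)^d\,6^{d(d+1)/2}\,r_1r_2\cdots r_d$.*

A state of $m$ bits selects one of $2^m$ such procedures. A union bound then turns the product $r_1\cdots r_d$ into the sum (2). Appendix E gives both proofs.

**Theorem 2.** *Let $\kappa>1$, $R>0$ and $0\le b_{k+1}\le\dots\le b_{k+d}$. Consider a possibly randomized incremental gradient method that enters epoch $k$ with $m$ bits and has unlimited memory at all other times. Suppose that, on every problem with $\mu$-strongly convex, $L$-smooth quadratic components and $\|x^\star\|\le R$, it achieves*
$$
\|y_{k+j}-x^\star\|\le R\,2^{-b_{k+j}}\qquad\text{for all } j=1,\dots,d
$$
*with probability at least $1/2$. Put*
$$
\Gamma=\frac{d(d+1)}2\log\frac{12nd\kappa}{\kappa-1}+d\log\big(24n\sqrt d\,(3+b_{k+d})\big)+\log(2n).
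$$

1. *If the method is sweeping, then $m\ge\mathcal M_k-\Gamma$.*
2. *For any rule of choosing components, $m\ge\max_{1\le j\le d}(d-j+1)b_{k+j}-\Gamma$.*

The theorem holds for every $R$, so it also applies to local methods. Since $\Gamma$ grows only logarithmically in $b_{k+d}$, part 1 matches Theorem 1 to a factor $1+o(1)$ for every unbounded admissible schedule.

### 5.4 Consequences

The following corollaries are proved in Appendix F. Write $\mathsf W(\tau)=\tau+\tau^2+\dots+\tau^d$.

**Corollary 1 (The price of an order).** *Fix $n$, $d$, $\kappa>1$ and $1<\tau\le\tau_d$. TIQN attains $\|y_k-x^\star\|\le\epsilon2^{-\tau^k}$ and enters epoch $k$ with at most $(\mathsf W(\tau)+o(1))\tau^k$ bits as $k\to\infty$. Every sweeping method with this guarantee needs $(\mathsf W(\tau)-o(1))\tau^k$ bits, and every incremental gradient method needs at least a quarter of that. The additional memory that TIQN uses within an epoch is, in the limit, a fraction $\mathcal O(\ln^2(2d)/d)$ of the optimum.*

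**Corollary 2 (Fixed target accuracy).** *Let $\bar b\ge1$ and $0<\theta\le1$. For a suitable schedule, TIQN finds a point within $\epsilon2^{-\bar b}$ of $x^\star$ in*
$$
\log_{\tau_d}\bar b+\mathcal O\big(d/\theta+\sqrt\kappa\log(2d\kappa R/\epsilon)\big)
$$
*epochs, and it never holds more than $(1+\theta)d\bar b+\mathcal O(\Xi)$ bits.*

For the same accuracy, the bounds for SLIQN and LISR-1 give $\mathcal O(\sqrt{d\kappa\bar b})$ and $\mathcal O(\sqrt{d\bar b})$ epochs. Those bounds have no start-up phase because they assume good initial data. With such data, ours has none either.

**Corollary 3 (Local form).** *Let every $f_i$ satisfy the bounds in A1 and A2, and let $(b_k)$ be admissible. As in Lahoti et al. (2024), suppose that $\|x^0-x^\star\|\le\epsilon$, and that we are given the gradients $\nabla f_i(x^0)$ and matrices $I_i^0\succeq\nabla^2f_i(x^0)$ with $\operatorname{tr}(\nabla^2f_i(x^0)^{-1}I_i^0)-d\le\sigma_0$. If*
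$$
L\sigma_0+\tilde L\epsilon\le\mu\eta\,4^{-b_0}/6,
$$
*then the start-up phase can be replaced by $\mathcal O(nd^2+d^3)$ operations on these data. Theorem 1 then holds from epoch $0$ onward, with $k_0=0$.*

With the first schedule in (4), Corollary 3 gives the conclusion (1) with an arbitrary base $2^{-a}$, for sufficiently small $\epsilon$ and $\sigma_0$. The memory in epoch $k$ is at most $db_{k+d+1}+\mathcal O(\Xi)=(1+o(1))db_k$ bits.

**Remark 2.** The two theorems match at high accuracy, once $db_k$ dominates $\Xi$ and $\Gamma$. At lower accuracy TIQN holds $\mathcal O(d^2)$ short numbers, with only a logarithmic dependence on $n$, but we do not claim optimality there. We have not optimized the power of $d$ in $\eta$. It affects Theorem 1 only through logarithms, but it can make the neighborhood in Corollary 3 smaller than that of SLIQN.

## 6 CONCLUSION AND FUTURE WORK

TIQN converges from any starting point at any admissible rate, up to $2^{-\tau_d^k}$, with one component gradient and $\mathcal O(d^2)$ operations per iteration. Its memory between epochs is $b_{k+1}+\dots+b_{k+d}$ bits to leading order, and no sweeping gradient method can use less.

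Several questions remain. Our lower bound does not cover oracles that return Hessian entries, and our upper bound does not cover orders above $\tau_d$. For arbitrary sampling of components, a factor of four separates the bounds in Corollary 1. The results are theoretical, and we have not tested whether tapering helps at hardware precision.

# Appendix

## A ESTABLISHED RESULTS

**Proposition A.1** (Nesterov, 2004; see also Wilson et al., 2021). *Assume A1. Let $\alpha=\kappa^{-1/2}$ and $V(x,v)=f(x)-f(x^\star)+\frac\mu2\|v-x^\star\|^2$. Put*
$$
y=\frac{x+\alpha v}{1+\alpha},\qquad x_+=y-\frac gL,\qquad v_+=(1-\alpha)v+\alpha\Big(y-\frac g\mu\Big), \tag{9}
$$
*with $g=\nabla f(y)$. Then $V(x_+,v_+)\le(1-\alpha)V(x,v)$.*

*Proof.* We have $f(x_+)\le f(y)-\|g\|^2/(2L)$. On expanding $\frac\mu2\|v_+-x^\star\|^2$, the terms in $\|g\|^2$ cancel because $\alpha^2/\mu=1/L$. Convexity of the squared norm and the identity $\alpha(v-y)=y-x$ give
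$$
\begin{aligned}
V(x_+,v_+)\le{}&\alpha\big[f(y)+\langle g,x^\star-y\rangle+\tfrac\mu2\|y-x^\star\|^2-f(x^\star)\big]\\
&+(1-\alpha)\big[f(y)+\langle g,x-y\rangle-f(x^\star)+\tfrac\mu2\|v-x^\star\|^2\big].
\end{aligned}
$$
The first bracket is nonpositive, and the second is at most $V(x,v)$. $\square$

**Proposition A.2** (Gill et al., 1974). *Let $\|q\|<1$ and $t_j=1-\sum_{i\le j}q_i^2$, with $t_0=1$. The lower triangular matrix $T$ with*
$$
T_{jj}=\sqrt{t_j/t_{j-1}},\qquad T_{ij}=-\frac{q_iq_j}{\sqrt{t_jt_{j-1}}}\quad(i>j)
$$
*satisfies $TT^{\mathsf T}=I-qq^{\mathsf T}$.*

This follows by telescoping $q_j^2/(t_jt_{j-1})=1/t_j-1/t_{j-1}$. A row vector $c$ can be multiplied by $T$ in linear time using the sums $\sum_{i>j}c_iq_i$.

## B SUPPORTING LEMMAS

**Lemma B.1 (Initialization).** *Assume A1 and let $\lambda=\delta h_0/(12\kappa)$. Starting from $x=v=0$, perform one step (9) per epoch with*
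$$
g=\sum_{i=1}^n[\nabla f_i(y)/n]_{\mu\lambda/(n\sqrt d)},
$$
*and round $x_+$ and $v_+$ to multiples of $\lambda/\sqrt d$. Then all the points $x,v,y$ stay within $2\sqrt\kappa R$ of $x^\star$. After $K$ epochs, $\bar x=x$ satisfies $\|\bar x-x^\star\|\le\delta h_0/2$.*

*Proof.* The gradient error is at most $\mu\lambda/2$. Hence $x_+$ and $v_+$ each differ from their exact values by at most $\lambda$.

Since $\|\nabla f\|^2\le2L(f-f(x^\star))$, the function $\sqrt{f-f(x^\star)}$ is $\sqrt{L/2}$-Lipschitz. The perturbation therefore changes $\sqrt V$ by at most $\sqrt{(L+\mu)/2}\,\lambda\le\sqrt L\lambda$. By Proposition A.1, the values after $j$ and $j+1$ epochs satisfy
$$
\sqrt{V_{j+1}}\le(1-\alpha/2)\sqrt{V_j}+\sqrt L\lambda,\qquad \sqrt{V_0}\le\sqrt LR .
$$
After $j$ epochs, both $\|x-x^\star\|$ and $\|v-x^\star\|$ are thus at most
$$
\sqrt{2V_j/\mu}\le\sqrt{2\kappa}\,Re^{-\alpha j/2}+2\sqrt2\,\kappa\lambda .
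$$
The second term is at most $\delta h_0/4$, and so is the first when $j=K$. The sum never exceeds $2\sqrt\kappa R$, and $y$ is a convex combination of $x$ and $v$. $\square$

**Lemma B.2.** *Let $m\ge1$, $\rho\ge0$, $0<\underline r\le R$ and $\Lambda=1+\ln(3R/\underline r)$. Then*
$$
\int_{z\in\mathbb R^m,\ \|z\|\le\rho+R}\max\Big\{\|z\|,\frac{\rho-R}2,\underline r\Big\}^{-m}dz\le6^{m+1}\Lambda .
$$

*Proof.* The unit ball has volume at most $6$ in every dimension. If $\rho\ge2R$, then $\rho+R\le6\cdot\frac{\rho-R}2$, so the integral is at most $6\cdot6^m$. If $\rho<2R$, we integrate $\max\{\|z\|,\underline r\}^{-m}$ over the ball of radius $3R$. The result is at most $6(1+m\ln(3R/\underline r))\le6m\Lambda$. $\square$

## C EFFICIENT IMPLEMENTATION OF TIQN

We prove parts 2 and 3 of Theorem 1 using Lemmas 1–3, whose proofs do not depend on this appendix. Those lemmas give
$$
\|y_l-x^\star\|\le2h_l,\qquad\|g_l\|\le3Lh_l,\qquad\|s_l\|\le3,\qquad (G_k)_{ll}\le16L .
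$$

### C.1 Memory

At the start of epoch $k$, the state consists of three groups of integers. Their field lengths depend only on $k$ and the parameters.

*The iterate.* The vector $4d^2y_k/h_k$ is integral, with entries at most $16d^2(R/\epsilon)2^{b_k}$ in absolute value. It takes $db_k+\mathcal O(\Xi)$ bits.

*The earlier points.* For each $l\in\mathcal I_k$ we store
$$
o_l=\frac{4d^2}{h_l}\big(y_l-[y_k]_{h_l/(4d^2)}\big)\in\mathbb Z^d .
$$
Because $\|y_l-y_k\|\le4h_l$, its entries are at most $16d^2+1$ in absolute value. These vectors take $\mathcal O(d^2\log(2d))$ bits in total. From them and $y_k$, any $y_l$ or $s_l$ with $l\in\mathcal I_k$ is recovered exactly in $\mathcal O(d)$ operations.

*The curvature.* For $l\in\mathcal I_k$ we store $p_l$ and the $k-1-l$ entries on or below the diagonal in row $l$ of $C$. There is no such row for $l=k-1$. Before rounding, $|p_l|\le9L$ and the row has norm at most $4\sqrt L$. Divided by its grid spacing, each of these $k-l$ numbers is an integer of size $\mathcal O(\kappa\sqrt d/\eta_l)$. It takes $\Delta_{l+d}+\mathcal O(\log(2d\kappa))$ bits.

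Up to $\mathcal O(\Xi)$, the total is
$$
db_k+\sum_{l\in\mathcal I_k}(k-l)\Delta_{l+d}\;\le\;db_k+\sum_{j=0}^{d-1}(d-j)\Delta_{k+j}\;=\;\sum_{j=1}^db_{k+j}=\mathcal M_k . \tag{10}
$$

During the epoch we also hold the partial sums of the integer vector $g_k/\gamma_k$. They may be large, since the component gradients need not be small near $x^\star$. However, the final entries are at most $Q=\lceil3\kappa n\sqrt d/\eta_k\rceil$ in absolute value. We therefore accumulate modulo $2Q+1$ and recover the final sum exactly. This takes $d\Delta_{k+d}+\mathcal O(\Xi)$ bits.

The initialization stores $x$, $v$ and a modular accumulator of the same kind. By Lemma B.1, each of these $3d$ integers takes $b_0+\mathcal O(\log(2nd\kappa R/\epsilon))$ bits. This proves part 3.

### C.2 Cost

An accumulation step takes $\mathcal O(d)$ operations, and so does every iteration of the initialization. At the end of an epoch, products with $S_k$ and $S_k^{\mathsf T}$ are computed one column at a time in $\mathcal O(d^2)$ operations. The same bound covers step 7 and the update of the vectors $o_l$.

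For the remaining steps, write
$$
G_k=\begin{pmatrix}a&w^{\mathsf T}\\ w&CC^{\mathsf T}\end{pmatrix},\qquad q=\frac{C^{-1}w}{\sqrt a}.
$$
Since $G_k\succ0$, we have $a>0$, the matrix $C$ is invertible, and the Schur complement $C(I-qq^{\mathsf T})C^{\mathsf T}$ is positive definite. In particular $\|q\|<1$. A system with matrix $G_k$ is solved in $\mathcal O(d^2)$ operations by block elimination, triangular solves with $C$, and the identity $(I-qq^{\mathsf T})^{-1}=I+qq^{\mathsf T}/(1-\|q\|^2)$.

With $T$ from Proposition A.2, step 8 can use
$$
\hat C=\begin{pmatrix}\sqrt a&0\\ w/\sqrt a&CT\end{pmatrix}.
$$
Each retained row is computed in $\mathcal O(d)$ operations and rounded immediately, after which the old row is discarded. Only $\mathcal O(d)$ temporary scalars are needed throughout. This proves part 2. $\square$

## D CONVERGENCE ANALYSIS OF TIQN

### D.1 Proof of Lemma 1

Let $\nu_l=h_{l+1}/h_l\in(0,1]$. By (6),
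$$
\|s_l-(u_l-\nu_lu_{l+1})\|\le2\delta\qquad(l\in\mathcal I_k).
$$
Let $j=\min\mathcal I_k$. Any $d$ consecutive vectors $u_l$ form an orthonormal basis, so we can define a linear map $N$ by $Nu_l=\nu_lu_{l+1}$ for $j\le l<j+d$. It satisfies $\|N\|\le1$. Since $u_{j+d}=-u_j$, we have $N^d=-\nu I$ with $\nu=\prod_{l=j}^{j+d-1}\nu_l>0$. Hence
$$
(I-N)^{-1}=\frac{I+N+\dots+N^{d-1}}{1+\nu},
$$
and the singular values of $I-N$ lie in $[1/d,2]$.

Now $S_k=(I-N)U+E$, where $U=[u_l]_{l\in\mathcal I_k}$ has orthonormal columns and $\|E\|\le2\delta\sqrt d=1/(2d)$. The claim follows. $\square$

### D.2 Proof of Lemma 2

We first note what (8) implies. It gives
$$
\|G_k-S_k^{\mathsf T}HS_k\|\le7d^2\mu\max_{l\in\mathcal I_k}\eta_l\le\frac\mu{8d^2}. \tag{11}
$$
By Lemma 1, $\frac\mu{4d^2}I\preceq S_k^{\mathsf T}HS_k\preceq9LI$. Thus $G_k\succeq\frac\mu{8d^2}I$, and the diagonal entries of $G_k$ are at most $16L$.

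We prove (8) by induction on $k$. For $k=-d+1$ only the first case below occurs.

**Case 1: $i=k-1$.** By (7) at the indices $k-1$ and $k$,
$$
\Big\|\frac{g_{k-1}-g_k}{h_{k-1}}-Hs_{k-1}\Big\|\le2\mu\eta_{k-1}\le2\mu\eta_l .
$$
By steps 4 and 7, the entry $(G_k)_{k-1,l}$ differs from $\langle s_l,g_{k-1}-g_k\rangle/h_{k-1}$ by at most $\mu\eta_l/2$. Since $\|s_l\|\le3$, its total error is at most $7\mu\eta_l$.

**Case 2: $i\le k-2$.** Both $i$ and $l$ belong to $\mathcal I_{k-1}$. Let $\hat c_i,\hat c_l$ be the corresponding rows of the factor $\hat C$ in epoch $k-1$, and let $c_i,c_l$ be their rounded versions. Passing to the leading block removes only zeros from these rows. Therefore
$$
(G_{k-1})_{il}=\langle\hat c_i,\hat c_l\rangle,\qquad(G_k)_{il}=\langle c_i,c_l\rangle .
$$
By the induction hypothesis, the unrounded rows have norm at most $4\sqrt L$. Since $\eta_i\le\eta_l$, rounding moves each of them by at most $\mu\eta_l/(2\sqrt L)$. It follows that
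$$
|(G_k)_{il}-(G_{k-1})_{il}|\le4\mu\eta_l+\frac{\mu^2\eta_l^2}{4L}\le5\mu\eta_l .
$$
Adding the previous error $7(k-1-i)\mu\eta_l$ proves (8). $\square$

### D.3 Proof of Lemma 3

**Step 1: (6) implies (7) at the same index.** The rounding in step 3 contributes an error of at most $n\sqrt d\,\gamma_l/2=\mu\eta_lh_l/2$. By (6) we have $\|y_l-x^\star\|\le2h_l$. Assumption A2, the choice of $\epsilon$ and (3) then give
$$
\|\nabla f(y_l)-H(y_l-x^\star)\|\le2\tilde Lh_l^2=\tilde L\epsilon\,2^{-b_l}h_l\le\frac{\mu\eta}2\,2^{-\Delta_{l+d}}h_l=\frac{\mu\eta_lh_l}2 .
$$

**Step 2: (6) holds for $-d\le l\le0$.** Rounding to multiples of $h_l/(4d^2)$ moves a point by at most $\delta h_l/2$. Together with Lemma B.1, this proves (6) for $l=-d$.

For $k<0$ we have $h_k=h_{k+1}=h_0$, and the point $y_k-h_0u_k+h_0u_{k+1}$ already lies on the grid. Hence $y_{k+1}-h_0u_{k+1}=y_k-h_0u_k$, and (6) persists. By Step 1 and Lemma 2, the factorizations in these epochs exist.

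**Step 3: induction.** Let $k\ge0$, and suppose that (6), and hence (7), holds up to index $k$. By Lemmas 1 and 2, the $d\times d$ matrix $S_k$ is invertible and $G_k\succ0$. So epoch $k$ is well defined.

Write $y_k-x^\star=S_k\zeta$ and $g_k=HS_k\zeta+\xi$. Then $\|\zeta\|\le4dh_k$ and $\|\xi\|\le\mu\eta_kh_k\le\mu\eta_{k-d}h_k$. From (5),
$$
z_{k+1}-x^\star=S_kG_k^{-1}\big[(G_k-S_k^{\mathsf T}HS_k)\zeta-S_k^{\mathsf T}\xi\big].
$$
The maximum in (11) is $\eta_{k-d}$, and $\eta_{k-d}h_k=\eta2^{-\Delta_k}h_k=\eta h_{k+1}$. Therefore
$$
\|z_{k+1}-x^\star\|\le3\cdot\frac{8d^2}\mu\,(28d^3+3)\,\mu\eta_{k-d}h_k\le744\,d^5\eta\,h_{k+1}\le\frac{h_{k+1}}{8d^2}\le\frac{\delta h_{k+1}}2 .
$$
The rounding in step 6 adds at most $\delta h_{k+1}/2$. This proves (6) at index $k+1$. $\square$

## E PROOF OF THE LOWER BOUND

### E.1 Proof of Lemma 4

Let $\mathcal A_m$ be the set of symmetric $m\times m$ matrices with $\frac12I\preceq A\preceq I$. Every entry ranges over an interval of length at most $1/2$, so $\operatorname{vol}(\mathcal A_m)\le1$. Orthogonal conjugation preserves volume, because it is a linear isometry for the Frobenius norm.

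An *$m$-strategy* announces a vector $\xi_1\in\mathbb R^m$, asks for one product $Av$, announces $\xi_2$, and continues in this way until it announces $\xi_m$. Each announcement and each query is a measurable function of the earlier answers.

**Claim.** *For any $g\in\mathbb R^m$, any $r_1,\dots,r_m\in[\underline r,R]$ and any $m$-strategy, the set*
$$
\mathcal W=\{A\in\mathcal A_m:\|\xi_j-A^{-1}g\|\le r_j\text{ for all }j\}
$$
*satisfies*
$$
\operatorname{vol}(\mathcal W)\le Z_m\frac{r_1\cdots r_m}{\max\{\|g\|,\underline r\}^m},\qquad Z_m=4(24\Lambda)^{m-1}6^{m(m-1)/2}. \tag{12}
$$

*Proof of the claim.* We use induction on $m$. If $\|g\|\le\underline r$, the right side of (12) is at least one. So assume that $\|g\|>\underline r$ and that $\mathcal W$ is nonempty.

We may take the first query to be a unit vector, and after a rotation it is $e_1$. Put $w=Ae_1$, so that $\|w\|\le1$ and $w_1\ge1/2$. For $m=1$ there is no query, and $w$ is simply the scalar $A$. Decompose
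$$
w=\frac{a\,g+z}{\|g\|},\qquad a\in\mathbb R,\quad z\perp g .
$$
In these coordinates $dw=\|g\|^{-(m-1)}\,da\,dz$.

**Step 1: the first announcement confines $a$.** By symmetry, $\langle w,A^{-1}g\rangle=g_1$. Every $A\in\mathcal W$ therefore satisfies
$$
|\langle w,\xi_1\rangle-g_1|\le r_1 .
$$
The coefficient of $a$ in $\langle w,\xi_1\rangle$ is $\langle g,\xi_1\rangle/\|g\|$. It is at least $\|g\|-r_1$, because $\mathcal W$ is nonempty and $A^{-1}\succeq I$.

If $r_1\le\|g\|/2$, then for each $z$ the number $a$ is confined to an interval of length at most $4r_1/\|g\|$. If $r_1>\|g\|/2$, the same conclusion follows from $|a|\le1$. This proves (12) for $m=1$.

**Step 2: reduction to dimension $m-1$.** Let $m\ge2$, and let $\Pi$ delete the first coordinate. Write
$$
A=\frac{ww^{\mathsf T}}{w_1}+\begin{pmatrix}0&0\\0&A'\end{pmatrix},\qquad g'=\Pi\Big(g-\frac{g_1}{w_1}w\Big). \tag{13}
$$
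The inverse of the Schur complement $A'$ is a principal submatrix of $A^{-1}$, so $A'\in\mathcal A_{m-1}$. The change of variables $A\mapsto(w,A')$ preserves volume, since for fixed $w$ it translates the trailing block. Applying (13) to the vector $A^{-1}g$ gives
$$
\Pi A^{-1}g=(A')^{-1}g' .
$$

Fix $w$. Then $g'$ and $\xi_2$ are fixed. By (13), any later product $Av$ can be computed from $A'\Pi v$. So $\Pi\xi_2,\dots,\Pi\xi_m$ are the announcements of an $(m-1)$-strategy, and for $A\in\mathcal W$ they lie within $r_2,\dots,r_m$ of $(A')^{-1}g'$. By the induction hypothesis, the slice of $\mathcal W$ over $w$ has volume at most
$$
Z_{m-1}\frac{r_2\cdots r_m}{\max\{\|g'\|,\underline r\}^{m-1}} . \tag{14}
$$

**Step 3: integration over $w$.** The first coordinate of $g-(g_1/w_1)w$ vanishes, so
$$
\|g'\|\ge\operatorname{dist}(g,\mathbb Rw)=\frac{\|z\|}{\|w\|}\ge\|z\| .
$$
Let $\rho=\|\Pi\xi_1\|$, which does not depend on $A$. For $A\in\mathcal W$, the norm of $(A')^{-1}g'=\Pi A^{-1}g$ is within $R$ of $\rho$. Every nonempty slice therefore has
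$$
\frac{\rho-R}2\le\|g'\|\le\rho+R .
$$
In particular $\|z\|\le\rho+R$. Substitute the two lower bounds on $\|g'\|$ into (14). Integrate over $a$ using Step 1, and over $z$ using Lemma B.2 in dimension $m-1$. This yields
$$
\operatorname{vol}(\mathcal W)\le\frac{4r_1}{\|g\|^m}\,Z_{m-1}\,r_2\cdots r_m\cdot6^m\Lambda=Z_m\frac{r_1\cdots r_m}{\|g\|^m},
$$
and the claim is proved.

We now prove Lemma 4. The first query of the procedure is a fixed point $y$. Put $g=c-Ay$. The change of variables $(A,c)\mapsto(A,g)$ preserves volume, and $A^{-1}c=y+A^{-1}g$.

For fixed $g$, the answer at a later point $y'$ is $A(y'-y)-g$, which requires one product with $A$. Hence $\hat x_1-y,\dots,\hat x_d-y$ are the announcements of a $d$-strategy. The condition $\|A^{-1}c\|\le R$ implies
$$
\frac{\|y\|-R}2\le\|g\|\le\|y\|+R .
$$
Integrating (12) over these $g$ by Lemma B.2 bounds the volume by
$$
Z_d\,6^{d+1}\Lambda\,r_1\cdots r_d=(24\Lambda)^d\,6^{d(d+1)/2}\,r_1\cdots r_d .\qquad\square
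$$

### E.2 Proof of Theorem 2

**The distribution.** Rescale so that $L=1$, and let $\beta=(1-1/\kappa)/2$. Take $f_i(x)=\frac12\langle x,A_ix\rangle-\langle c_i,x\rangle$, with all the following choices independent. Each upper triangular entry of $A_i$ is uniform within $\beta/(2d)$ of the corresponding entry of $(1-\beta/2)I$. Each entry of $c_i$ is uniform in $[-R/(2\sqrt d),R/(2\sqrt d)]$.

Then $(1-\beta)I\preceq A_i\preceq I$, and $1-\beta\ge\max\{1/2,1/\kappa\}$. The averages $A=\frac1n\sum_i A_i$ and $c=\frac1n\sum_i c_i$ satisfy $A\in\mathcal A_d$ and $\|x^\star\|=\|A^{-1}c\|\le R$. So every instance belongs to the class in the theorem. By averaging, we can fix the random seed so that the method succeeds with probability at least $1/2$ under this distribution.

**One procedure.** Fix $i$ and condition on all the other components. Then $(A,c)$ is uniform on a box of volume
$$
\Big(\frac\beta{nd}\Big)^{d(d+1)/2}\Big(\frac R{n\sqrt d}\Big)^d .
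$$
Queries to the other components have known answers, and a query to $f_i$ is equivalent to a query to $y\mapsto Ay-c$.

Take $\underline r=R2^{-b_{k+d}}$, so that $\Lambda\le3+b_{k+d}$. Consider any deterministic procedure that reports its $j$-th estimate $\hat x_j$ after $j$ queries to $f_i$. Dividing the bound of Lemma 4 by the volume of the box gives, for $r_1,\dots,r_d\in[\underline r,R]$,
$$
\Pr\big[\|\hat x_j-x^\star\|\le r_j\text{ for all }j\le d\big]\le\frac{2^\Gamma}{2n}\prod_{j=1}^d\frac{r_j}R . \tag{15}
$$

**Part 1.** For each of the at most $2^m$ states, consider the procedure that starts the method in that state at epoch $k$ and reports $\hat x_j=y_{k+j}$. On instances that would not have produced this state, the run might fail to query $f_1$ exactly once in some epoch. In that event we abandon the run before the violation and complete the procedure with dummy queries and zero estimates. This does not affect any actual run.

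Whenever the method succeeds, one of these procedures succeeds. By (15) with $i=1$ and $r_j=R2^{-b_{k+j}}$,
$$
\frac12\le2^m\cdot\frac{2^\Gamma}{2n}\,2^{-\mathcal M_k}.
$$
Thus $m\ge\mathcal M_k-\Gamma$.

**Part 2.** Fix $j\le d$. In the $nj$ iterations of epochs $k,\dots,k+j-1$, some component is queried at most $j$ times.

For each state and each $i$, consider the procedure that runs the method from that state for $j$ epochs, stopping early if it is about to query $f_i$ for the $(j+1)$-th time. Pad the run with dummy queries to $f_i$ as needed. Its first $j-1$ estimates are $0$, with tolerance $R$. Its remaining $d-j+1$ estimates equal $y_{k+j}$, or $0$ if it stopped early, with tolerance $R2^{-b_{k+j}}$.

Whenever the method succeeds, one of these at most $n2^m$ procedures succeeds. By (15),
$$
\frac12\le n2^m\cdot\frac{2^\Gamma}{2n}\,2^{-(d-j+1)b_{k+j}},
$$
which is the required bound. $\square$

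## F PROOFS OF THE COROLLARIES

### F.1 Proof of Corollary 1

For $b_k=\tau^k$ we have $\mathcal M_k=\mathsf W(\tau)\tau^k$, while $\Xi$ and $\Gamma$ are $o(\tau^k)$. Since $\epsilon\le R$, Theorem 1 and part 1 of Theorem 2 give the first two assertions.

For arbitrary sampling, let $q=\min\{d,\lceil\tau/(\tau-1)\rceil\}$. Then $\mathsf W(\tau)\le q\tau^d$. Also $\tau^{q-1}\le\tau^{\tau/(\tau-1)}\le4$, because $\tau\le2$. Part 2 of Theorem 2 with $j=d-q+1$ has leading term
$$
q\tau^{d-q+1}\tau^k\ge\tfrac14\mathsf W(\tau)\tau^k .
$$

Finally,
$$
\frac{d\Delta_{k+d}}{\mathcal M_k}=\frac{d(\tau-1)}{\sum_{j=0}^{d-1}\tau^{-j}}
$$
increases with $\tau$. At $\tau=\tau_d$ it equals $d/\mathsf W(\tau_d)$. The equation $\tau_d^d(\tau_d-1)=1$ gives $\mathsf W(\tau_d)=(\tau_d-1)^{-2}-1$, which is $(1+o(1))(d/\ln d)^2$ as $d\to\infty$. $\square$

### F.2 Proof of Corollary 2

Let $D=2\theta\bar b/(d+3)\le\bar b$. Set $b_0=1$ and $\Delta_k=\min\{b_{k-d},D\}$ for $k\ge0$. This schedule is admissible. We return $y_{k^\star}$, where $k^\star$ is the first $k\ge0$ with $b_k\ge\bar b$.

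By (10), every epoch $k<k^\star$ satisfies
$$
\mathcal M_k+d\Delta_{k+d}\le d\bar b+\frac{d(d+1)}2D+dD=(1+\theta)d\bar b .
$$
The returned point fits in the same space, since $b_{k^\star}\le\bar b+D$.

To count the epochs, we show that $b_k\ge\min\{\tau_d^k,D\}$. This holds for $k\le0$. If $b_k\ge D$, it holds at $k+1$. Otherwise $b_{k-d}\le b_k<D$, and by induction
$$
b_{k+1}=b_k+b_{k-d}\ge\tau_d^k+\tau_d^{k-d}=\tau_d^{k+1}.
$$
Hence $\Delta_k=D$ for all $k\ge\lceil\log_{\tau_d}\bar b\rceil+d$, and
$$
k^\star\le\lceil\log_{\tau_d}\bar b\rceil+d+\Big\lceil\frac{d+3}{2\theta}\Big\rceil .
$$
Adding $k_0$ completes the proof. $\square$

### F.3 Proof of Corollary 3

Take $R=\epsilon$. The hypothesis implies $\epsilon\le\mu\eta/(2\tilde L)$, as Section 4.2 requires. Let $B=\frac1n\sum_iI_i^0\succeq\mu I$. Each matrix $I_i^0-\nabla^2f_i(x^0)$ is positive semidefinite with trace at most $L\sigma_0$. Therefore $\|B-H\|\le L\sigma_0+\tilde L\epsilon$.

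Define the model gradient $\ell(y)=\nabla f(x^0)+B(y-x^0)$. For $\|y-x^\star\|\le\epsilon$,
$$
\|\ell(y)-H(y-x^\star)\|\le\frac{\tilde L\epsilon^2}2+2\epsilon(L\sigma_0+\tilde L\epsilon)\le3\epsilon(L\sigma_0+\tilde L\epsilon)\le\mu\eta\,2^{-b_0}h_0 .
$$
The zero $\bar x$ of $\ell$ thus satisfies $\|\bar x-x^\star\|\le\|\ell(x^\star)\|/\mu\le\delta h_0/2$, and it can replace the output of Lemma B.1.

Now run the epochs $k<0$ with $g_k=\ell(y_k)$, which requires no queries. Inequality (6) holds as in Step 2 of Appendix D.3, so $\|y_k-x^\star\|\le\epsilon$. By (3), $\eta_k\ge\eta2^{-b_0}$ for these $k$, so the display above gives (7). The rest of the proof of Theorem 1 is unchanged.

Forming $B$ costs $\mathcal O(nd^2)$ operations. Computing $\bar x$ and simulating the $d$ epochs cost $\mathcal O(d^3)$. $\square$
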